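# A Classification of Lifting-Based Non-Expansive Ultrametrics for Finite Fuzzy-Transition Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*—Cao *et al.* constructed a pseudo-ultrametric on the states of a fuzzy-transition system that vanishes exactly on bisimilar pairs and makes parallel composition and product non-expansive. For finite systems, we determine all distances with these properties that their fixed-point construction yields when its lifting from states to fuzzy sets is replaced by an arbitrary monotone, natural lifting of pseudo-ultrametrics. The two operators are non-expansive if and only if the distance comes from a *gauge*, a weighting of elementary tests on level cuts. Zero distance is then bisimilarity if and only if the gauge can be chosen separating. The original distance can jump from 0 to 1 under an arbitrarily small change of possibility degrees. We exhibit a member of the family that moves by at most $6q\epsilon$ when degrees that are multiples of $1/q$, with $3\nmid q$, are perturbed by $\epsilon$ without creating or removing empty distributions. Among the lifting-based pseudo-ultrametrics that dominate differences of degrees, this constant is optimal up to the factor 6, and the moduli of continuity that this distance attains almost everywhere are the only possible ones.

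## I. INTRODUCTION

Bisimulation is the standard way to say that two systems can replace each other [1]. When transitions carry numerical degrees, a yes-or-no answer is too coarse, and one asks for a distance between states instead. Such a distance should vanish precisely on bisimilar states, and it should not grow when systems are composed.

For nondeterministic fuzzy-transition systems (FTSs), Cao *et al.* [2] obtained a distance $d_f$ in three steps. They lifted a pseudo-ultrametric from states to possibility distributions by a max–min transport problem, extended it to sets of distributions by the Hausdorff distance, and took a fixed point. Their main results are that $d_f(s,t)=0$ exactly when $s$ and $t$ are bisimilar, and that parallel composition and product are non-expansive [2, Theorems 4 and 5]. Since $d_f$ is a pseudo-ultrametric, every threshold partitions the state space. Later work supplied a discounted version and polynomial-time algorithms [3], as well as a distribution-based variant [4].

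A second line of work compares states by fuzzy relations [5]–[7], by approximate bisimulations [8], or by pseudometrics built on numerical differences of degrees [9], [10]. The last of these tolerate small errors in the degrees. However, they satisfy only the ordinary triangle inequality, so their thresholds need not be equivalence relations.

The results of [2] concern a single lifting, and they leave open which other liftings would serve. The question matters because $d_f$ is not continuous in the degrees. In every system with a nonempty transition, an arbitrarily small perturbation moves some state to distance 1 from its original.

In this paper we answer the question for systems with finitely many states, labels, and transitions. We keep the Hausdorff and fixed-point steps and allow any lifting of pseudo-ultrametrics that is monotone and natural. Our main result, Theorem 4, turns the two theorems of [2] into necessary and sufficient conditions. Parallel composition is non-expansive on all such systems if and only if the distance is given by a gauge, in which case the product is non-expansive too. Zero distance then characterizes bisimilarity if and only if the gauge can be chosen separating. We use the resulting freedom to build a distance that keeps these properties and is continuous at every system whose degrees avoid a fixed countable set (Theorem 5). We prove matching lower bounds for distances that, like $d_f$, dominate differences of degrees (Theorem 6). Along the way, we show that the fixed-point iteration for any gauge stops within $|S|-1$ steps, and we disprove an inequality conjectured in [7].

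Several earlier ideas are used or are close to ours. Treating the lifting as a parameter is standard in coalgebra [11]. In that setting, liftings that preserve initial morphisms are known to be induced by predicate liftings [12], and sufficient conditions for compositionality appear in [13], [14]. Our contribution is an explicit description of the distances that compositionality permits; we know of no earlier converse of this kind for FTSs. Comparing fuzzy sets cut by cut is classical [15], and max–min measures on ultrametric spaces are compared ball by ball in [16]. Continuity of the probabilistic bisimilarity distance is studied in [17]. Our robust distance uses the one-third shift of the dyadic grid from harmonic analysis (see [18]), and one lower bound counts complementary intervals in the manner of [19].

Section II fixes notation. Section III introduces liftings and gauges, and Section IV relates gauge distances to bisimilarity. The classification is in Section V and the robust distance in Section VI. Section VII lists open questions. The proofs are collected in Appendix A.

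## II. FUZZY-TRANSITION SYSTEMS

We write $\vee$ and $\wedge$ for supremum and infimum in $[0,1]$, with $\vee\emptyset=0$ and $\wedge\emptyset=1$. For a nonempty finite set $X$, let $\mathcal F(X)$ be the set of fuzzy sets $\mu:X\to[0,1]$. Inclusion and union are pointwise, $\emptyset$ is the zero function, and $\hat x$ is the characteristic function of $\{x\}$. We put $\mu(U)=\vee_{x\in U}\mu(x)$, and call $\operatorname{ht}\mu=\mu(X)$ the *height* of $\mu$. For $\kappa\in[0,1]$, a map $f:X\to Y$, and $\mu_i\in\mathcal F(X_i)$, define
$$(\kappa\cdot\mu)(x)=\kappa\wedge\mu(x),\qquad (f\mu)(y)=\mu(f^{-1}(y)),$$
$$(\mu_1\wedge\mu_2)(x_1,x_2)=\mu_1(x_1)\wedge\mu_2(x_2).$$

The following notions are those of [2], with finiteness built in.

*Definition 1:* An *FTS* is a triple $M=(S,A,\delta)$ with a finite state set $S$, a finite label set $A$, and a finite set $\delta(s,a)\subseteq\mathcal F(S)$ for each $s\in S$ and $a\in A$. We write $s\xrightarrow{a}\mu$ for $\mu\in\delta(s,a)$. A state without transitions is *dead*.

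*Definition 2:* An equivalence relation $R$ on $S$ is a *bisimulation* if, whenever $(s,t)\in R$ and $s\xrightarrow{a}\mu$, there is a transition $t\xrightarrow{a}\eta$ with $\mu(C)=\eta(C)$ for all $C\in S/R$. We write $s\sim t$ if some bisimulation contains $(s,t)$.

*Definition 3:* Let $A_s$ be the set of labels $a$ such that $s\xrightarrow{a}\mu$ for some $\mu\ne\emptyset$. The *parallel composition* is the FTS on $S\times S$ in which $s_1|s_2$ has $a$-transitions only for $a\in A_{s_1}\cup A_{s_2}$. They lead to all the fuzzy sets $\mu_1\wedge\mu_2$, where $\mu_i\in\delta(s_i,a)$ if $a\in A_{s_i}$, and $\mu_i=\hat s_i$ otherwise. The *product*, with states $s_1\|s_2$, keeps only the transitions with $a\in A_{s_1}\cap A_{s_2}$.

A *homomorphism* from $(S,A,\delta)$ to $(S',A,\delta')$ is a map $f:S\to S'$ such that $\delta'(f(s),a)=\{f\mu:\mu\in\delta(s,a)\}$ for all $s$ and $a$.

## III. BEHAVIORAL DISTANCES

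We first define the distance of an arbitrary lifting, then single out the gauges, and finally show how their distances are computed.

### A. Liftings of Pseudo-Ultrametrics

A *pseudo-ultrametric* on $X$ is a symmetric function $d:X\times X\to[0,1]$ with $d(x,x)=0$ and $d(x,z)\le d(x,y)\vee d(y,z)$. A *space* is a nonempty finite set with a pseudo-ultrametric. For $r\in(0,\infty]$, the relation $d(x,y)<r$ is an equivalence, and we call its classes *$r$-balls*. We use the notation
$$(f^*e)(x,y)=e(f(x),f(y)),$$
$$(d_1\times d_2)((x_1,x_2),(y_1,y_2))=d_1(x_1,y_1)\vee d_2(x_2,y_2).$$

*Definition 4:* A *lifting* $L$ assigns to each space $(X,d)$ a pseudo-ultrametric $Ld$ on $\mathcal F(X)$, subject to two conditions.

(L1) *Monotonicity:* $d\le e$ implies $Ld\le Le$.

(L2) *Naturality:* $L(f^*e)(\mu,\eta)=Le(f\mu,f\eta)$ for every map $f$ from $X$ to a space $(Y,e)$.

It follows that if $f:(X,d)\to(Y,e)$ is non-expansive, that is, $f^*e\le d$, then so is $\mu\mapsto f\mu$.

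For finite sets $P,Q$ of fuzzy sets, the Hausdorff distance induced by $e$ is
$$H_e(P,Q)=\Big[\bigvee_{\mu\in P}\bigwedge_{\eta\in Q}e(\mu,\eta)\Big]\vee\Big[\bigvee_{\eta\in Q}\bigwedge_{\mu\in P}e(\mu,\eta)\Big].$$
For $\lambda<1$, we have $H_e(P,Q)\le\lambda$ exactly when each member of either set has a partner in the other at distance at most $\lambda$.

*Definition 5:* Given a lifting $L$ and an FTS, put
$$\Delta_L(d)(s,t)=\bigvee_{a\in A}H_{Ld}(\delta(s,a),\delta(t,a)).$$
The *behavioral distance* $d_L$ is the pointwise least pseudo-ultrametric on $S$ fixed by $\Delta_L$.

The pseudo-ultrametrics on $S$ form a complete lattice with pointwise suprema, and $\Delta_L$ is a monotone map on it. By Tarski's theorem [20], $d_L$ exists and is the least $d$ with $\Delta_L(d)\le d$. It is reached by transfinite iteration from $0$. In the reversed order used in [2], it is the greatest fixed point.

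*Lemma 1:* Let $L$ be a lifting.

(1) Homomorphisms preserve $d_L$. In particular, $s\sim t$ implies $d_L(s,t)=0$.

(2) Deleting labels, together with their transitions, does not increase $d_L$.

*Proof:* Given in Appendix A. ∎

Renaming labels or adding unused ones does not change $\Delta_L$. By Lemma 1, we may therefore form disjoint unions, and add new states with their own transitions, without changing the distances between old states. We do so without further comment.

### B. Gauges

A *level* is an upward closed subset of $[0,1]$ that contains $1$ but not $0$.

*Definition 6:* A *test* is a triple $\tau=(r,I,J)$, where $r\in(0,\infty]$ is its *radius* and $J\subseteq I$ are levels. Its outcome on a fuzzy subset $\mu$ of a space $(X,d)$ is
$$\tau_d(\mu)=\begin{cases}\bigcup\{B: B\text{ is an $r$-ball and }\mu(B)\in I\},&\text{if }\operatorname{ht}\mu\in J\\ \emptyset,&\text{otherwise.}\end{cases}$$
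The test *separates* $\mu$ and $\eta$ if $\tau_d(\mu)\ne\tau_d(\eta)$.

Thus a test looks at one cut of $\mu$ with resolution $r$, provided that $\mu$ is high enough. We abbreviate $(r,[\alpha,1],[\alpha,1])$ to $\langle r,\alpha\rangle$. This test simply records the $r$-balls $B$ with $\mu(B)\ge\alpha$. The test $\tau_0=(\infty,(0,1],(0,1])$ records whether $\mu$ is empty.

*Definition 7:* A *gauge* is any function $w$ from tests to $[0,1]$ with $w(r,I,J)\le r$ and $w(\tau_0)=1$. It defines
$$L_wd(\mu,\eta)=\bigvee\{w(\tau):\tau\text{ separates }\mu\text{ and }\eta\}.$$

*Lemma 2:* For every gauge $w$, the assignment $L=L_w$ is a lifting and has the following properties.

(E) $Ld(\emptyset,\eta)=1$ for $\eta\ne\emptyset$.

(U) $Ld(\hat x,\hat y)\le d(x,y)$.

(P) $L(d_1\times d_2)(\mu_1\wedge\mu_2,\eta_1\wedge\eta_2)\le Ld_1(\mu_1,\eta_1)\vee Ld_2(\mu_2,\eta_2)$.

*Proof:* Given in Appendix A. ∎

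We write $\Delta_w$ and $d_w$ for $\Delta_{L_w}$ and $d_{L_w}$. When we specify a gauge, every unmentioned test other than $\tau_0$ has weight 0.

Three known notions fit this pattern. The lifting of [2] sets $\hat d(\mu,\eta)=1$ if the heights differ. Otherwise $\hat d(\mu,\eta)$ is the minimum of $\vee_{s,t}(d(s,t)\wedge x_{st})$ over all nonnegative matrices with $\vee_t x_{st}=\mu(s)$ and $\vee_s x_{st}=\eta(t)$. Let $\Delta$ be the resulting functional, whose least fixed point is $d_f$. The discounted distance $d_f^\gamma$ of [3], for $\gamma\in(0,1]$, is the least fixed point of $\gamma\Delta$.

For a fuzzy relation $R$, let $R^\ddagger(\mu,\eta)$ be the greatest $\beta\in[0,1]$ such that
$$\beta\wedge\mu(s)\le\vee_{t'}(R(s,t')\wedge\eta(t'))\quad\text{and}\quad\beta\wedge\eta(t)\le\vee_{s'}(R(s',t)\wedge\mu(s'))$$
for all $s,t$. *Gödel fuzzy bisimilarity* is the greatest fuzzy relation $Z$ with the following property: whenever $Z(s,t)>0$, each transition of either state is matched by an equally labeled transition of the other, with $Z^\ddagger(\mu,\eta)\ge Z(s,t)$. It exists, and $1-Z$ is a pseudo-ultrametric; see [6] and [7, Section 2.2].

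*Lemma 3:*

(1) For $\gamma\in(0,1]$, let $w\langle r,\alpha\rangle=\min(\gamma r,\alpha)$ for $r<\infty$, and $w\langle\infty,\alpha\rangle=1$. Then $d_f^\gamma=\gamma d_w$. In particular, $d_f=d_w$ for $\gamma=1$.

(2) Let $w\langle r,\alpha\rangle=1-\alpha$ for $r>1-\alpha$. Then $1-Z=d_w$.

*Proof:* Given in Appendix A. ∎

*Example 1:* For $\alpha\in[0,1]$, let $M_\alpha$ have a dead state $z$ and two further states, with transitions
$$y\xrightarrow{c}\hat z,\qquad s_\alpha\xrightarrow{a}\mu_\alpha=\hat z\cup\alpha\cdot\hat y.$$
When comparing several such systems we may share $y$ and $z$, by Lemma 1. These two states are at distance 1. For $\alpha<\beta$, the test $\langle r,\xi\rangle$ therefore separates $\mu_\alpha$ and $\mu_\beta$ exactly when $r\le1$ and $\alpha<\xi\le\beta$. Hence
$$d_f(s_\alpha,s_\beta)=\beta,\qquad Z(s_\alpha,s_\beta)=\alpha.$$
Nguyen [7, footnote 3] conjectured that $1-d_f\le Z$. The choice $\alpha=0.1$, $\beta=0.2$ disproves this.

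### C. Computing the Distance

*Theorem 1:* For every gauge $w$ and every FTS, $d_w=\Delta_w^{|S|-1}(0)$.

*Proof:* Given in Appendix A. ∎

For comparison, [3] bounds the number of iterations for $d_f$ by $|S|^2$ times the number of degrees, and obtains $d_f^\gamma$ by approximation and continued fractions. By Lemma 3, $|S|-1$ iterations give the exact value in both cases.

## IV. RELATIONSHIP WITH BISIMILARITY

### A. Distance Zero

*Definition 8:* A gauge is *separating* if, for all $r\in(0,1]$ and $0\le\alpha<\beta\le1$, some test $(r',I,J)$ of positive weight has $r'\le r$, $\alpha\notin I$, and $\beta\in J$.

The gauges in Lemma 3(1) are separating, as the test $\langle r,\beta\rangle$ shows.

*Theorem 2:* If $w$ is separating, then $d_w(s,t)=0$ if and only if $s\sim t$.

*Proof:* Given in Appendix A. ∎

*Remark 1:* The finiteness of $\delta(s,a)$ cannot be dropped, even for $d_f$. In the notation of Example 1, let $\delta(s,a)=\{\mu_{1/n}:n\ge1\}$ and $\delta(t,a)=\delta(s,a)\cup\{\mu_0\}$. Then $d_f(s,t)=0$, but $s\not\sim t$.

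### B. Arbitrary Thresholds

For some gauges, every threshold is described by an approximate bisimulation, in the spirit of [8], [10]. Given functions $u,v:(0,1]\to[0,1]$, let $w_{u,v}$ be the gauge with
$$w_{u,v}\langle\infty,\xi\rangle=u(\xi),\qquad w_{u,v}\langle r,\xi\rangle=\min(r,v(\xi))\quad(r<\infty).$$
Put $\rho_v(\alpha,\beta)=\vee\{v(\xi):\alpha\wedge\beta<\xi\le\alpha\vee\beta\}$, and define $\rho_u$ likewise.

*Definition 9:* An equivalence relation $R$ is a *$\lambda$-bisimulation* for $(u,v)$ if, whenever $(s,t)\in R$ and $s\xrightarrow{a}\mu$, there is a transition $t\xrightarrow{a}\eta$ such that

(i) both or neither of $\mu$ and $\eta$ are empty;

(ii) $\rho_u(\operatorname{ht}\mu,\operatorname{ht}\eta)\le\lambda$;

(iii) $\rho_v(\mu(C),\eta(C))\le\lambda$ for all $C\in S/R$.

For the distance under discussion, let $R_\lambda$ be the set of pairs at distance at most $\lambda$.

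*Theorem 3:* For the distance of $w_{u,v}$ and every $\lambda\in[0,1)$, the relation $R_\lambda$ is the greatest $\lambda$-bisimulation.

*Proof:* Given in Appendix A. ∎

The distance $d_f$ is the case $u=1$, $v(\xi)=\xi$. There, (i)–(iii) say that the heights agree and that $\mu(C)\vee\lambda=\eta(C)\vee\lambda$ for all $C$.

## V. NON-EXPANSIVENESS

We call parallel composition *non-expansive for $d_L$* if
$$d_L(s_1|s_2,\,t_1|t_2)\le d_L(s_1,t_1)\vee d_L(s_2,t_2)$$
holds in every FTS, over every finite label set. The same term applies to the product.

The converse direction of the classification takes two steps. The first turns this statement about systems into statements about the lifting. It can do so only for distances that actually occur between states. For $V\subseteq[0,1]$, a *$V$-space* is a space all of whose distances lie in $V$.

*Lemma 4:* Suppose that parallel composition is non-expansive for $d_L$, and let $V$ be the set of all values of $d_L$ on all FTSs. Then $0,1\in V$. On $V$-spaces, $L$ takes values in $V$ and satisfies (E), (U), and (P).

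If in addition $d_L(s,t)=0$ always implies $s\sim t$, then on a $V$-space $Ld(\mu,\eta)=0$ implies that no test separates $\mu$ and $\eta$.

*Proof:* Given in Appendix A. ∎

The second step recovers tests from the product inequality.

*Lemma 5:* Let $0,1\in V$, let $L$ be a lifting that satisfies (E) and (P) on $V$-spaces, and let $\epsilon\in(0,1]$. Call a test *$\epsilon$-invariant* if, on every $V$-space, it separates no pair of lifted distance less than $\epsilon$.

If $(X,d)$ is a $V$-space and $Ld(\mu,\eta)\ge\epsilon$, then $\mu$ and $\eta$ are separated by an $\epsilon$-invariant test whose radius is $\infty$ or a value of $d$.

*Proof:* Given in Appendix A. ∎

This brings us to the main result.

*Theorem 4:* For every lifting $L$, the following are equivalent.

(1) Parallel composition is non-expansive for $d_L$.

(2) Both parallel composition and product are non-expansive for $d_L$.

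(3) There is a gauge $w$ such that $d_L=d_w$ on every FTS.

When these conditions hold, zero distance coincides with bisimilarity on every FTS if and only if the gauge in (3) can be chosen separating.

*Proof:* Given in Appendix A. ∎

For the systems of Definition 1, Theorems 4 and 5 of [2] are the sufficiency half of this theorem for the single gauge in Lemma 3(1) with $\gamma=1$.

## VI. ROBUSTNESS

We now choose a gauge for its behavior under errors in the data. The *degrees* of an FTS are the numbers $\mu(x)$, where $x$ is a state and $\mu$ is the target of a transition.

*Definition 10:* Two fuzzy sets are *$\epsilon$-close* if they differ by at most $\epsilon$ at each point, and both or neither are empty. An FTS $(S,A,\delta')$ is an *$\epsilon$-perturbation* of $M=(S,A,\delta)$ if, for all $s$ and $a$, each member of either of $\delta(s,a)$ and $\delta'(s,a)$ is $\epsilon$-close to a member of the other.

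For a behavioral distance $d_L$, let $\Omega(M,\epsilon)$ be the supremum of $d_L(s,s')$ over all $\epsilon$-perturbations and all $s\in S$. Here $s'$ is the copy of $s$ in the perturbed system, and the distance is taken in the disjoint union.

By the ultrametric inequality, an $\epsilon$-perturbation changes each distance $d_L(s,t)$ by at most $\Omega(M,\epsilon)$. The proviso on empty sets is needed in view of (E).

*Example 2:* For $d_f$, we have $\Omega(M,\epsilon)=1$ for every $\epsilon\in(0,1)$ as soon as $M$ has a transition $s\xrightarrow{a}\mu\ne\emptyset$. Indeed, multiply every degree by $1-\epsilon$. A member of $\delta(s,a)$ of greatest height then has no partner of the same height. The difficulty remains when all heights are 1, since $d_f(s_\alpha,s_\beta)=\beta$ however close $\alpha<\beta$ are.

Shrinking a distance makes $\Omega$ small for a trivial reason, so a comparison needs a normalization.

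*Definition 11:* A distance $d_L$ is *faithful* if the following holds in every FTS and for every $\lambda\in[0,1)$. Whenever $(s,t)\in R_\lambda$ and $s\xrightarrow{a}\mu$, there is a transition $t\xrightarrow{a}\eta$ with $|\mu(C)-\eta(C)|\le\lambda$ for all $C\in S/R_\lambda$.

For a nondecreasing $\omega:(0,1]\to(0,\infty)$, the distance has *modulus $\omega$ almost everywhere* if there is a Lebesgue null set $N\subseteq(0,1)$ with the following property. For every FTS $M$ with no degree in $N$, there is a constant $K$ such that $\Omega(M,\epsilon)\le K\omega(\epsilon)$ for all $\epsilon\in(0,1]$.

By Theorem 3, $d_f$ is faithful. For $k\ge1$, consider the nested grids
$$\Gamma_k=\{\tfrac13+j2^{-k}:j\in\mathbb Z\}\cap(0,1),\qquad\Gamma=\bigcup_k\Gamma_k.$$
Let $v(\xi)=2^{1-k}$ if $k$ is least with $\xi\in\Gamma_k$, and let $v=0$ outside $\Gamma$. We write $d_*$ for the distance of the gauge $w_{0,v}$.

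*Theorem 5:* The pseudo-ultrametric $d_*$ is faithful, vanishes exactly on bisimilar pairs, and makes parallel composition and product non-expansive. It also has the following properties.

(1) If no degree of $M$ lies in the countable set $\Gamma$, then $\Omega(M,\epsilon)\to0$ as $\epsilon\to0$.

(2) If all degrees of $M$ are multiples of $1/q$, where $q$ is a positive integer not divisible by 3, then $\Omega(M,\epsilon)\le6q\epsilon$.

(3) It has modulus $\omega$ almost everywhere whenever $\int_0^1 d\epsilon/\omega(\epsilon)<\infty$.

*Proof:* Given in Appendix A. ∎

Part (2) covers all systems whose degrees are terminating decimal or binary fractions, and its constant does not depend on the size of the system. Each of the three parts has a matching lower bound, already on the systems $M_\alpha$ of Example 1.

*Theorem 6:* Let $L$ be any lifting such that $d_L$ is faithful.

(1) The set of $\alpha$ for which $\Omega(M_\alpha,\epsilon)\not\to0$ is dense in $[0,1]$.

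(2) For each integer $q\ge1$, there is an integer $0\le j<q$ with $\Omega(M_{j/q},1/q)=1$.

(3) If $d_L$ has modulus $\omega$ almost everywhere, then $\int_0^1d\epsilon/\omega(\epsilon)<\infty$.

*Proof:* Given in Appendix A. ∎

*Corollary 1:* Some faithful distance $d_L$ has modulus $\omega$ almost everywhere if and only if $\int_0^1d\epsilon/\omega(\epsilon)<\infty$. In that case $d_*$ does.

*Proof:* Combine Theorems 5 and 6. ∎

For instance, $\epsilon(2-\ln\epsilon)^2$ is attainable, whereas $\epsilon(2-\ln\epsilon)$ is not.

## VII. CONCLUSION AND FUTURE WORK

Within the Hausdorff fixed-point construction on finite FTSs, the pseudo-ultrametrics that characterize bisimilarity and make both operators non-expansive are exactly those of separating gauges. One of them, $d_*$, is faithful and is continuous at all systems whose degrees avoid a countable set.

Three questions remain. First, Lemma 5 relies on the transitivity of thresholds, so liftings of ordinary pseudometrics need a different argument. Second, we have fixed the Hausdorff treatment of nondeterminism, and varying it may give further distances. Third, we have not treated infinite systems, where Remark 1 shows that additional hypotheses are needed.

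## APPENDIX A

*Proof of Lemma 1:* (1) Let $f$ be a homomorphism, and let $\Delta'_L$ be the functional of its target. By (L2), $f^*(\Delta'_L(e))=\Delta_L(f^*e)$. Since $f^*$ preserves $0$ and pointwise suprema, it carries each transfinite iterate of $\Delta'_L$ to the corresponding iterate of $\Delta_L$. It therefore carries one least fixed point to the other.

If $R$ is a bisimulation with quotient map $f$, then $\delta'(f(s),a)=\{f\mu:\mu\in\delta(s,a)\}$ is well defined and makes $f$ a homomorphism. So related states are at distance 0.

(2) The new functional lies below the old one. It therefore maps the old distance $d$ to a function at most $d$, and its least fixed point is at most $d$. ∎

*Proof of Lemma 2:* A test that separates $\mu$ and $\theta$ also separates $\mu$ and $\eta$, or $\eta$ and $\theta$. Hence $L_wd$ is a pseudo-ultrametric.

If $d\le e$, then each $r$-ball of $d$ is a union of $r$-balls of $e$, and $\tau_d(\mu)$ is the union of the $r$-balls of $d$ that meet $\tau_e(\mu)$. Thus a test that separates a pair under $d$ also separates it under $e$. This gives (L1).

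The $r$-balls of $f^*e$ are the nonempty sets $f^{-1}(B)$, where $B$ is an $r$-ball of $e$. We have $(f\mu)(B)=\mu(f^{-1}(B))$, which is $0$ if the preimage is empty, and $\operatorname{ht}f\mu=\operatorname{ht}\mu$. So a test separates $\mu,\eta$ exactly when it separates $f\mu,f\eta$. This gives (L2).

Property (E) holds because $w(\tau_0)=1$. A test that separates $\hat x$ and $\hat y$ has radius, and hence weight, at most $d(x,y)$. This gives (U).

Finally, the $r$-balls of a product are the products of $r$-balls, and $(\mu_1\wedge\mu_2)(B_1\times B_2)=\mu_1(B_1)\wedge\mu_2(B_2)$. A minimum lies in a level exactly when both terms do. Therefore
$$\tau_{d_1\times d_2}(\mu_1\wedge\mu_2)=\tau_{d_1}(\mu_1)\times\tau_{d_2}(\mu_2),$$
and (P) follows. ∎

*Proof of Lemma 3:* (1) First let $\gamma=1$. We show that $\hat d=L_wd$. If the heights of $\mu$ and $\eta$ differ, both sides are 1. Assume that the heights agree, so that no test of infinite radius separates the pair.

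Suppose that $\langle r,\alpha\rangle$ separates it. By symmetry, we may assume that some $s$ has $\mu(s)\ge\alpha$ while $\eta<\alpha$ on the $r$-ball of $s$. In any feasible matrix, some $t$ has $x_{st}\ge\alpha$. Then $\eta(t)\ge\alpha$, so $d(s,t)\ge r$, and the cost is at least $\min(r,\alpha)$. Hence $\hat d\ge L_wd$.

For the reverse inequality we adapt the matrix in the proof of [2, Lemma 6]. For each $s$ with $\mu(s)>0$, select a pair $(s,t)$ with $t$ nearest to $s$ subject to $\eta(t)\ge\mu(s)$. Select a pair symmetrically for each $t$ with $\eta(t)>0$. Put $x_{st}=\mu(s)\wedge\eta(t)$ on the selected pairs and $0$ elsewhere. This matrix is feasible. If $(s,t)$ is selected and $d(s,t)>0$, then $\langle d(s,t),x_{st}\rangle$ separates $\mu$ and $\eta$, and its weight is $d(s,t)\wedge x_{st}$. Hence $\hat d\le L_wd$.

For general $\gamma$, the $r$-balls of $d$ are the $\gamma r$-balls of $\gamma d$, so $\Delta_w(d)=\Delta(\gamma d)$. Thus $d\mapsto\gamma d$ is an order-preserving bijection from the fixed points of $\Delta_w$ to those of $\gamma\Delta$.

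(2) Let $R=1-d$. Let $\Lambda$ be the set of $\alpha\in(0,1]$ for which the cuts $\{\mu\ge\alpha\}$ and $\{\eta\ge\alpha\}$ do not meet the same classes of the equivalence $d\le1-\alpha$. Taking cuts in the definition of $R^\ddagger$ shows that $R^\ddagger(\mu,\eta)\ge\beta$ exactly when $\Lambda\cap(0,\beta]=\emptyset$. So $R^\ddagger(\mu,\eta)=\wedge\Lambda$.

By finiteness, $\alpha\in\Lambda$ exactly when $\langle r,\alpha\rangle$ separates the pair for some $r>1-\alpha$. If $\tau_0$ separates the pair, then $\wedge\Lambda=0$. Hence $1-R^\ddagger=L_wd$. The matching condition on $R$ now reads $\Delta_w(d)\le d$. Both $1-Z$ and $d_w$ are the least pseudo-ultrametric that satisfies it. ∎

*Proof of Theorem 1:* The sequence $d_n=\Delta_w^n(0)$ is nondecreasing. If $d_n\ne d_{n-1}$, let $m_n>0$ be the largest value of $d_n$ on a pair where the two differ. Let $P_n$ be the partition into $m_n$-balls of $d_n$.

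For $r>m_n$, the $r$-balls of $d_n$ and $d_{n-1}$ coincide. A test of weight greater than $m_n$ has radius greater than $m_n$, so
$$L_wd_n\le L_wd_{n-1}\vee m_n,\qquad\text{and hence}\qquad d_{n+1}\le d_n\vee m_n.$$
Suppose that $d_{n+1}\ne d_n$. Then $m_{n+1}\le m_n$, and so $P_{n+1}$ refines $P_n$. The refinement is strict, because some pair has $d_n(s,t)<d_{n+1}(s,t)=m_{n+1}\le m_n$.

If $P_1$ is defined, it has at least two blocks. Thus $d_n\ne d_{n-1}$ implies $n+1\le|S|$. So $d_{|S|-1}$ is a fixed point. It is the least one, since it was obtained by iteration from $0$. ∎

*Proof of Theorem 2:* By Lemma 1, it suffices to show that $R_0$ is a bisimulation. Let $r$ be the least positive value of $d_w$ on $S$, or 1 if there is none. For $r'\le r$, the $r'$-balls are the classes of $R_0$.

Let $(s,t)\in R_0$ and $s\xrightarrow{a}\mu$. There is a transition $t\xrightarrow{a}\eta$ with $L_wd_w(\mu,\eta)=0$. Suppose that $\mu$ and $\eta$ differ on a class $C$, say $\mu(C)=\alpha<\beta=\eta(C)$. Take the test $(r',I,J)$ given by Definition 8. Its outcome on $\eta$ contains $C$, because $\operatorname{ht}\eta\ge\beta\in J\subseteq I$. Its outcome on $\mu$ does not. Since its weight is positive, this is a contradiction. ∎

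*Proof of Theorem 3:* Write $w=w_{u,v}$. Let $d$ be any pseudo-ultrametric on $S$, and let $R$ be the relation $d\le\lambda$. The tests of weight greater than $\lambda$ are $\tau_0$, the tests $\langle\infty,\xi\rangle$ with $u(\xi)>\lambda$, and the tests $\langle r,\xi\rangle$ with $\lambda<r<\infty$ and $v(\xi)>\lambda$.

For $r>\lambda$, the $r$-balls are unions of classes of $R$. For $r$ close enough to $\lambda$, they are the classes themselves. Hence $L_wd(\mu,\eta)\le\lambda$ is equivalent to (i)–(iii) for $R$.

Taking $d=d_w$ shows that $R_\lambda$ is a $\lambda$-bisimulation. Conversely, let $R$ be a $\lambda$-bisimulation. Define $d$ to be $0$ on the diagonal, $\lambda$ on the rest of $R$, and $1$ elsewhere. The equivalence gives $\Delta_w(d)\le d$. So $d_w\le d$, and $R\subseteq R_\lambda$. ∎

*Proof of Lemma 4:* Clearly $0\in V$. A dead state is at distance 1 from any state with a transition, so $1\in V$.

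*Step 1: Property (E).* Take a dead state $z$ and states whose only transitions are $s\xrightarrow{a}\emptyset$ and $t\xrightarrow{a}h\cdot\hat z$, where $h>0$. Then $s|z$ is dead and $t|z$ is not. Hence
$$1=d_L(s|z,t|z)\le d_L(s,t)=Ld_L(\emptyset,h\cdot\hat z).$$
By (L2), this is (E) for a one-point space. Mapping any space to a point gives (E) for all spaces.

Call an FTS *proper* if no transition leads to $\emptyset$. Given any FTS, fix a state $z$, choose a fresh label $a'$ for each label $a$, and replace every transition $s\xrightarrow{a}\emptyset$ by $s\xrightarrow{a'}\hat z$. By (E), this leaves $\Delta_L$ unchanged. So each element of $V$ occurs as a distance in a proper FTS.

*Step 2: Realizing spaces.* We claim that for every $V$-space $(X,d)$ there are a proper FTS and a map $g:X\to S$ with $g^*d_L=d$.

For each pair $i=(x_i,y_i)$ with $r_i=d(x_i,y_i)>0$, choose a proper FTS with label set $A_i$ and states $s_i,t_i$ at distance $r_i$. Make the state sets and the label sets pairwise disjoint. Put $\pi_i(x)=s_i$ if $d(x,x_i)<r_i$, and $\pi_i(x)=t_i$ otherwise. To the union of these systems, add new states $g(x)$ with
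$$\delta(g(x),a)=\delta(\pi_i(x),a)\quad\text{for }a\in A_i.$$
The fixed-point equation gives $d_L(g(x),g(y))=\vee_i\,d_L(\pi_i(x),\pi_i(y))$. The $i$th term is $0$ or $r_i$, and it is $r_i$ only if $d(x,y)\ge r_i$. If $d(x,y)>0$, the term with $i=(x,y)$ equals $d(x,y)$. This proves the claim.

Given $\mu,\eta\in\mathcal F(X)$, add states whose only transitions are $p\xrightarrow{c}g\mu$ and $q\xrightarrow{c}g\eta$. By (L2), $Ld(\mu,\eta)=d_L(p,q)\in V$.

Suppose that this value is 0 and that zero distance implies bisimilarity. Then $g\mu$ and $g\eta$ agree on the classes of some bisimulation. By Lemma 1, every ball of $d_L$ is a union of such classes. So $\mu$ and $\eta$ agree on all balls of $d$, including $X$, and no test separates them.

*Step 3: Property (U).* Realize $(X,d)$ by $g$. Add a dead state $z$ and a state with the single transition $p\xrightarrow{c}\hat z$, where $c$ is fresh. Since the system is proper, $s\mapsto s|z$ is a homomorphism into its parallel composition. Hence $G(x)=g(x)|z$ satisfies $G^*d_L=d$. The only $c$-transition of $g(x)|p$ leads to $G\hat x$. Therefore
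$$Ld(\hat x,\hat y)=Ld_L(G\hat x,G\hat y)\le d_L(g(x)|p,\,g(y)|p)\le d(x,y).$$

*Step 4: Property (P).* If one of the four fuzzy sets is empty, then either the left side of (P) is 0, or the right side is 1 by (E). Assume that none is empty.

Realize $(X_i,d_i)$ by $g_i$ in a proper FTS $(S_i,A_i,\delta_i)$, with disjoint states and disjoint labels for $i=1,2$. To the union, add states whose only transitions are
$$p_i\xrightarrow{c}g_i\mu_i,\qquad q_i\xrightarrow{c}g_i\eta_i,$$
where $c$ is one fresh label. Form the parallel composition.

If all labels outside $A_1$ are deleted from it, then $S_1\times S_2$ is a subsystem on which the first projection is a homomorphism to $(S_1,A_1,\delta_1)$. The same holds for $A_2$ and the second projection. By both parts of Lemma 1, the map $G(x_1,x_2)=g_1(x_1)|g_2(x_2)$ satisfies $G^*d_L\ge d_1\times d_2$.

The only transition of $p_1|p_2$ leads to $G(\mu_1\wedge\mu_2)$, and that of $q_1|q_2$ leads to $G(\eta_1\wedge\eta_2)$. By (L1), (L2), and the hypothesis,
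$$\begin{aligned}L(d_1\times d_2)(\mu_1\wedge\mu_2,\eta_1\wedge\eta_2)&\le d_L(p_1|p_2,\,q_1|q_2)\\&\le d_L(p_1,q_1)\vee d_L(p_2,q_2)\\&=Ld_1(\mu_1,\eta_1)\vee Ld_2(\mu_2,\eta_2).\end{aligned}$$
∎

*Proof of Lemma 5:* All spaces in this proof are $V$-spaces. Write $\mu\approx\eta$ if the lifted distance is less than $\epsilon$. This is an equivalence relation, preserved by non-expansive maps and, by (P), by products. We identify a number $h$ with the fuzzy set of height $h$ on a one-point space.

*Step 1: Three rules.*

(a) If $\mu\approx\eta$, then $\operatorname{ht}\mu\approx\operatorname{ht}\eta$.

(b) If $h\approx k$, then $h\cdot\mu\approx k\cdot\mu$.

(c) If $\mu\approx\eta$ and $\operatorname{ht}\theta\le\operatorname{ht}\mu\wedge\operatorname{ht}\eta$, then $(\kappa\cdot\mu)\cup\theta\approx(\kappa\cdot\eta)\cup\theta$ for every $\kappa$.

Rule (a) follows by mapping to a point, and (b) by taking the product with a point. For (c), let $Y=X\cup\{*\}$, where $*$ is at distance 1 from all of $X$. Extend $\theta$ to $\zeta\in\mathcal F(Y)$ by $\zeta(*)=\kappa$. Define $f:X\times Y\to X$ by $f(x,*)=x$, and $f(x,y)=y$ for $y\in X$. This map is non-expansive, and
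$$f(\mu\wedge\zeta)=(\kappa\cdot\mu)\cup((\operatorname{ht}\mu)\cdot\theta)=(\kappa\cdot\mu)\cup\theta.$$
The same holds for $\eta$. Since $\mu\wedge\zeta\approx\eta\wedge\zeta$, rule (c) follows.

*Step 2: Invariant tests of infinite radius.* For $h>0$, put
$$J_h=\{k:k\wedge h\approx h\}.$$
This set contains $h$ and $1$, and by (E) it does not contain $0$. If $k\in J_h$ and $k'\ge k$, apply (b) to $k\wedge h\approx h$ with $\mu=k'$. This gives $k\wedge h\approx k'\wedge h$, so $k'\in J_h$. Thus $J_h$ is a level.

By (b), $k\approx k'$ implies $k\wedge h\approx k'\wedge h$, so $J_h$ is a union of $\approx$-classes. By (a), the test $(\infty,J_h,J_h)$ is $\epsilon$-invariant.

*Step 3: Invariant tests of finite radius.* Fix $r\in V\setminus\{0\}$ and $0<\beta\le h$. On the space $\{x_0,x_1\}$ of diameter $r$, let $[\alpha,k]$ be the fuzzy set with value $\alpha$ at $x_0$ and $k$ at $x_1$. Put
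$$I=I(r,\beta,h)=\{\alpha:[\alpha\wedge\beta,h]\approx[\beta,h]\}.$$
This set contains $\beta$. It is upward closed: for $\alpha'\ge\alpha\in I$, apply (c) with $\kappa=1$ and $\theta=[\alpha'\wedge\beta,0]$.

If $m\in J_h$ and $m\le h$, then $m\approx h$. So (b) gives, for every $\alpha$,
$$[\alpha\wedge\beta\wedge m,\,m]\approx[\alpha\wedge\beta,\,h].\tag{1}$$
For $k\in J_h$, use (1) with $m=k\wedge h$, once with $\alpha=k$ and once with $\alpha=1$. The left sides coincide, so $k\in I$. Hence $J_h\subseteq I$. Consequently, $(r,I,J_h)$ is a test whenever $0\notin I$.

We show that this test is $\epsilon$-invariant. Let $\mu\approx\eta$ on a space $X$. Their heights are both in $J_h$ or both outside it. In the second case both outcomes are empty. In the first, put
$$m=h\wedge\operatorname{ht}\mu\wedge\operatorname{ht}\eta\in J_h,$$
and let $B$ be an $r$-ball. The map sending $B$ to $x_0$ and its complement to $x_1$ is non-expansive. Thus
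$$[\mu(B),\mu(X\setminus B)]\approx[\eta(B),\eta(X\setminus B)].$$
Rule (c), with $\kappa=\beta\wedge m$ and $\theta=[0,m]$, yields
$$[\mu(B)\wedge\beta\wedge m,\,m]\approx[\eta(B)\wedge\beta\wedge m,\,m].$$
By (1), $[\mu(B)\wedge\beta,h]\approx[\eta(B)\wedge\beta,h]$. Hence $\mu(B)\in I$ if and only if $\eta(B)\in I$, as required.

*Step 4: These tests suffice.* Suppose that no $\epsilon$-invariant test whose radius is $\infty$ or a value of $d$ separates $\mu$ and $\eta$. We prove that $\mu\approx\eta$. The supposition remains true if either fuzzy set is replaced by an equivalent one.

Say $h=\operatorname{ht}\mu\le k=\operatorname{ht}\eta$. If $k=0$, there is nothing to prove. Otherwise the test $(\infty,J_k,J_k)$ shows that $h\in J_k$. So $h>0$ and $h\approx k$, and (b) gives $\eta\approx h\cdot\eta$. We may therefore assume that both heights equal $h$.

Consider the fuzzy sets $\theta\supseteq\mu$ with $\theta\approx\mu$, all of whose values are values of $\mu$ or of $\eta$. There are finitely many, $\mu$ is one of them, and all have height $h$. Choose a maximal one. We claim that $\eta\subseteq\theta$.

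Suppose instead that $\theta(x)<\beta=\eta(x)$. Choose $y$ nearest to $x$ subject to $\theta(y)\ge\beta$, and put $r=d(x,y)$.

If $r=0$, then $\theta$ and $\theta\cup\beta\cdot\hat x$ have the same image in the quotient of $X$ by zero distance. By (L2) they are equivalent, contrary to maximality.

If $r>0$, let $B$ be the $r$-ball of $x$. By the choice of $y$, we have $\alpha=\theta(B)<\beta$. Choose $x'\in B$ with $\theta(x')=\alpha$, and note that $d(x',y)=r$.

We check that $\alpha\in I=I(r,\beta,h)$. This is immediate if $0\in I$. Otherwise $(r,I,J_h)$ is an $\epsilon$-invariant test, which does not separate $\theta$ from $\eta$. Since $\eta(B)\ge\beta\in I$, we again get $\alpha\in I$.

Thus $[\alpha,h]\approx[\beta,h]$. Map $x_0$ to $x'$ and $x_1$ to $y$, and apply (c) with $\kappa=\beta$ and the present $\theta$. As $\theta(x')=\alpha$ and $\theta(y)\ge\beta$, the result is
$$\theta\approx\theta\cup\beta\cdot\widehat{x'}.$$
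This again contradicts maximality, and the claim follows.

By (c), $\mu\cup\eta\approx\theta\cup\eta=\theta\approx\mu$. Exchanging the roles of $\mu$ and $\eta$ gives $\mu\cup\eta\approx\eta$. Hence $\mu\approx\eta$. ∎

*Proof of Theorem 4:* The implication (2) $\Rightarrow$ (1) is trivial.

(3) $\Rightarrow$ (2). We follow the scheme of [2, Theorem 5]. Put $D=d_w\times d_w$. It suffices to show that $\Delta_w(D)\le D$ in each composite system.

Consider $(s_1,s_2)$ and $(t_1,t_2)$ at $D$-distance $\lambda<1$. For all $i$ and $a$, each member of either of $\delta(s_i,a)$ and $\delta(t_i,a)$ has a partner in the other within $\lambda$. By (E), $A_{s_i}=A_{t_i}$, so the same case of Definition 3 applies to both composite states. By (U), $\hat s_i$ and $\hat t_i$ are also within $\lambda$. By (P), each transition of either composite state is matched by the other within $\lambda$, as required.

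(1) $\Rightarrow$ (3). Take $V$ as in Lemma 4. For a test $\tau$ of radius $r$, define
$$w(\tau)=\min\Big(r,\ \bigwedge\{Ld(\mu,\eta):\tau\text{ separates }\mu,\eta\text{ on a $V$-space }(X,d)\}\Big).$$
By (E), $w(\tau_0)=1$, so $w$ is a gauge. By construction, $L_w\le L$ on $V$-spaces.

Conversely, let $\epsilon=Ld(\mu,\eta)>0$ on a $V$-space, and take the test $\tau$ supplied by Lemma 5. Since $\tau$ is $\epsilon$-invariant, the infimum above is at least $\epsilon$. If its radius $r$ is finite, then $r\in V$, and $\tau$ separates $\hat x_0$ and $\hat x_1$ on the two-point space of diameter $r$. Invariance and (U) then give $r\ge\epsilon$. So $w(\tau)\ge\epsilon$ in every case, and $L_w=L$ on $V$-spaces.

By Lemma 4 and finiteness, $\Delta_L$ maps $V$-valued pseudo-ultrametrics to $V$-valued ones. Hence $\Delta_L^n(0)=\Delta_w^n(0)$ for all $n$. By Theorem 1 this sequence becomes constant at $d_w$. Therefore $d_L=d_w$.

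It remains to prove the last assertion. Its "if" part is Theorem 2. For the converse, assume that zero distance implies bisimilarity. We show that the gauge just constructed is separating. Let $r\in(0,1]$ and $\alpha<\beta$.

Suppose first that some $r'\in V$ lies in $(0,r]$. On the two-point space of diameter $r'$, the test $\langle r',\beta\rangle$ separates $[\alpha,\beta]$ and $[\beta,\beta]$. By Lemma 4 their lifted distance is positive. As above, they are separated by a test of positive weight and radius $r'$ or $\infty$. Their heights agree, so the radius is $r'$. Such a test $(r',I,J)$ separates them only if $\beta\in J$ and $\alpha\notin I$.

Suppose next that $V\cap(0,r]=\emptyset$. By Lemma 4, any pair on a $V$-space that is separated by $\langle r,\beta\rangle$ has a nonzero lifted distance in $V$, and this distance exceeds $r$. So $w\langle r,\beta\rangle=r>0$, and this test meets Definition 8. ∎

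*Proof of Theorem 5:* For $\alpha<\beta$, choose $k\ge1$ with $2^{-k}<\beta-\alpha\le2^{1-k}$. The interval $(\alpha,\beta)$ contains a point $\xi\in\Gamma_k$, and $v(\xi)\ge\beta-\alpha$. The tests $\langle r,\xi\rangle$ show that the gauge is separating, and we also get $\rho_v(\alpha,\beta)\ge|\alpha-\beta|$. The opening assertions now follow from Theorems 2–4.

The three numbered parts rest on the estimate
$$\Omega(M,\epsilon)\le\bigvee\{v(\xi):|\xi-\alpha|\le\epsilon\text{ for some degree }\alpha\text{ of }M\}.\tag{2}$$
To prove it, call the right side $\lambda$ and assume that $\lambda<1$. On the disjoint union of $M$ and an $\epsilon$-perturbation, take the equivalence relation with classes $\{x,x'\}$. On such a class, two matched fuzzy sets take values $\alpha$ and $\beta$, where $\alpha$ is a degree of $M$ and $|\alpha-\beta|\le\epsilon$. Hence $\rho_v(\alpha,\beta)\le\lambda$. The relation is therefore a $\lambda$-bisimulation, and Theorem 3 gives (2).

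For part (1), fix $k$. For small $\epsilon$, no point of the finite set $\Gamma_k$ is within $\epsilon$ of a degree. Then $\Omega(M,\epsilon)\le2^{-k}$.

For part (2), let $\alpha=p/q$ and $\xi=\frac13+j2^{-k}$. The integer
$$3q2^k(\alpha-\xi)=3p2^k-q2^k-3qj$$
is not divisible by 3, so it is nonzero. Hence $2^{1-k}\le6q|\alpha-\xi|$, and so
$$v(\xi)\le6q|\alpha-\xi|\quad\text{for all }\xi\in\Gamma.\tag{3}$$
The bound follows from (2).

For part (3), let $Q=\int_0^1d\epsilon/\omega(\epsilon)<\infty$. Let $e_k$ be the length of the initial interval $\{\epsilon\in(0,1]:\omega(\epsilon)<2^{1-k}\}$. Summing a geometric series under the integral gives
$$\sum_k2^ke_k=\int_0^1\sum_{k:\,2^k<2/\omega(\epsilon)}2^k\,d\epsilon\le4Q.$$
The set $T_k$ of points of $(0,1)$ within $e_k$ of $\Gamma_k$ has measure at most $2^{k+1}e_k$. By the Borel–Cantelli lemma, $N=\Gamma\cup\limsup_kT_k$ is a null set.

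Let $\alpha\in(0,1)\setminus N$. For all large $k$ and all $\xi\in\Gamma_k$, we have $|\alpha-\xi|>e_k$, and so $\omega(|\alpha-\xi|)\ge2^{1-k}$. Thus $v(\xi)\le\omega(|\alpha-\xi|)$ for all but finitely many $\xi\in\Gamma$. Since $\alpha\notin\Gamma$, there is a constant $K_\alpha$ with
$$v(\xi)\le K_\alpha\,\omega(|\alpha-\xi|)\quad\text{for all }\xi\in\Gamma.$$
For $\alpha\in\{0,1\}$ the same holds with $K_\alpha=6Q$. This follows from (3) with $q=1$, because monotonicity of $\omega$ gives $\epsilon\le Q\,\omega(\epsilon)$.

If no degree of $M$ lies in $N$, let $K$ be the maximum of $K_\alpha$ over its degrees. Then (2) gives $\Omega(M,\epsilon)\le K\omega(\epsilon)$. ∎

*Proof of Theorem 6:* By Lemma 1, $\sigma(\alpha,\beta)=d_L(s_\alpha,s_\beta)$ is a well-defined pseudo-ultrametric on $[0,1]$. If $\lambda=\sigma(\alpha,\beta)<1$, then the $R_\lambda$-class of $y$ does not contain $z$, and faithfulness gives $|\alpha-\beta|\le\lambda$. Also, $M_\beta$ is an $\epsilon$-perturbation of $M_\alpha$ when $|\alpha-\beta|\le\epsilon$. Thus
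$$|\alpha-\beta|\le\sigma(\alpha,\beta)\le\Omega(M_\alpha,\epsilon)\quad\text{whenever }|\alpha-\beta|\le\epsilon.\tag{4}$$

For part (1), suppose that $\Omega(M_\alpha,\epsilon)\to0$ for all $\alpha$ in an interval $[\alpha_0,\alpha_1]$ of positive length. By (4), the classes of the equivalence $\sigma<\alpha_1-\alpha_0$ are relatively open in this interval. By connectedness there is only one class. This contradicts $\sigma(\alpha_0,\alpha_1)\ge\alpha_1-\alpha_0$.

For part (2), note that $\sigma(0,1)=1$. By the ultrametric inequality, $\sigma(j/q,(j+1)/q)=1$ for some $j$, and (4) applies.

For part (3), the hypothesis implies that the sets
$$\{\alpha:\Omega(M_\alpha,\epsilon)\le K\omega(\epsilon)\text{ for all }\epsilon\in(0,1]\},\qquad K=1,2,\ldots,$$
cover almost all of $[0,1]$. Fix $K$ such that the corresponding set $T$ has outer measure $m>0$. Let $\ell_i$ be the lengths of the bounded components of $\mathbb R\setminus\overline T$, and let $n(\epsilon)$ be the number of $i$ with $\ell_i\ge\epsilon$. Then
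$$\int_0^1n(\epsilon)\,d\epsilon=\sum_i\ell_i\le1.$$

The components of length at least $\epsilon$ cut $T$ into $n(\epsilon)+1$ parts. The segment between two points of one part is covered by the open intervals of radius $\epsilon/2$ centered in $T$. So the two points are joined by a finite chain in $T$ with steps shorter than $\epsilon$. By (4) and the ultrametric inequality, each part has $\sigma$-diameter at most $K\omega(\epsilon)$. By (4) again, its ordinary diameter obeys the same bound. Hence
$$m\le(n(\epsilon)+1)K\omega(\epsilon).$$
Dividing by $m\,\omega(\epsilon)$ and integrating gives $\int_0^1d\epsilon/\omega(\epsilon)\le2K/m$. ∎
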